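# A Sharp Threshold for Spread SAT: Counting and Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Lin, Ma and Zhang used hypergraph containers to speed up SAT on formulas containing a $(\lambda,p)_k$-structure, an evenly spread set of clauses of width at most $k$. For $\lambda\ge k$, which is forced when all these clauses have width $k$, their proof needs $p=o(k^{-3})$ to beat exhaustive search.

We determine how large $p$ can be when $k\to\infty$ and $\lambda\ge k$. For every fixed $p<1/2$, a structure on $n$ variables has at most $2^{(1-(2-o(1))/\lambda)n}$ satisfying assignments, and the constant $2$ is optimal. For $p\ge1/2$, we construct structures with $2^{(1-o(1)/\lambda)n}$ satisfying assignments. The transition takes place between $1/2-\sqrt{(\ln 2)/(2k)}$ and $1/2$, and we find the limiting exponent throughout this window. Backtracking in a random order attains this exponent. No algorithm improves it unless SAT of unbounded width can be solved in time $O^*(2^{\gamma n})$ for some $\gamma<1$.

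## 1 Introduction

Satisfiability of a CNF formula on $n$ variables can be decided in time $O^*(2^n)$, where $O^*$ hides a polynomial in the input length. For clauses of unbounded width, no algorithm with a smaller base is known. The hypothesis that none exists [7] remains open after the recent subexponential algorithms for fixed width; see [14].

Exhaustive search can be beaten when the input contains a well-spread set of short clauses. Zamir [20] proved a speedup of this kind for $k$-SAT. Han, Lin, Ma and Zhang [9] extended it to mixed clause widths and made the exponent explicit. We ask how much spread the speedup really needs, and answer the question for large $k$ with matching bounds and examples.

### 1.1 Containers and Spread Formulas

We assume that the literals of a clause belong to distinct variables. A formula $\varphi$ on $x_1,\dots,x_n$ defines a hypergraph $\mathcal H_\varphi$ on the $2n$ literals. Each clause contributes the edge consisting of the negations of its literals. Thus an assignment satisfies $\varphi$ exactly when no edge has all its literals true. We call $\varphi$ *$k$-bounded* if all edges have size at most $k$, and write $\#\varphi$ for its number of satisfying assignments.

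Give each edge $E$ the weight $p^{|E|}$. Let $\bar w_p$ be the total weight divided by $2n$, and let $\Delta_{j,p}$ be the largest total weight of the edges through $j$ given literals. Following [9], a $k$-bounded formula is a *$(\lambda,p)_k$-structure* if
$$\bar w_p\ge p,\qquad \Delta_{1,p}\le\lambda\bar w_p,\qquad \Delta_{2,p}\le\lambda\bar w_p\,p^k .$$
A formula of any width *contains* a structure if some subset of its clauses forms one on the same variables. For a $k$-uniform structure, averaging the degrees gives $\lambda\ge k$.

The following result rests on the container method [3, 18], in the efficient form due to Campos and Samotij [4].

**Theorem 1.1** ([9, Theorem 1.5]). *Fix $k,\lambda,\beta>1$ and $\varepsilon>0$, and suppose that SAT is solvable in time $O^*(\beta^n)$. For all sufficiently small $p$, formulas containing a $(\lambda,p)_k$-structure are solvable in time $O^*(\beta^{(1-1/\lambda+\varepsilon)n})$.*

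We study $\beta=2$, the smallest base for which the assumption is known to hold. The proof in [9] pays a factor $2^{2H(10k^2p)n}$, where $H$ is the binary entropy function in bits. When $\lambda\ge k$, it therefore gives a speedup only for $p=o(k^{-3})$. Taking the almost-independence parameter in that proof close to zero improves $1/\lambda$ to $2/\lambda$, so we measure savings in units of $2n/\lambda$ bits.

### 1.2 An Approximate Converse to the Local Lemma

An *$\eta$-spread weighting* of $\varphi$ assigns weights $w_E\ge0$ to the edges so that each literal lies in total weight at most $1$, and each pair of literals in total weight at most $\eta$. Its *mass* is $W=\sum_Ew_E$. The *deficit* of $\varphi$ is
$$\operatorname{def}(\varphi)=n\ln2-\ln\#\varphi .$$

Encode true and false as $1$ and $-1$. For a vector $a$ indexed by the variables, write $a_v=a_i$ if $v=x_i$ and $a_v=-a_i$ if $v=\neg x_i$. The product measure with means $a$ makes an edge $E$ all true with probability $2^{-|E|}\prod_{v\in E}(1+a_v)$. Its entropy is $n\ln 2-\sum_i\psi(a_i)$, where
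$$\psi(a)=\tfrac{1+a}2\ln(1+a)+\tfrac{1-a}2\ln(1-a).$$

If a product measure rarely violates each clause, the Lovász Local Lemma supplies many satisfying assignments. Our main tool goes in the opposite direction.

**Theorem 1.2.** *There is a sequence $\epsilon_k\to0$ such that the following holds for all large $k$ and all $0\le\Gamma\le k^{2/3}$. Let $\varphi$ be a $k$-bounded formula with a $2^{-k}e^{-\Gamma}$-spread weighting of mass $W$. If $\operatorname{def}(\varphi)\le W$, then some $a\in[-1,1]^n$ has the following properties.*

1. *$\sum_i\psi(a_i)\le\operatorname{def}(\varphi)+\epsilon_kW$.*
2. *Apart from edges of total weight at most $\epsilon_kW$, every edge $E$ satisfies*
$$\prod_{v\in E}(1+a_v)\le e^{k^{1/3}-\Gamma_E},\qquad\text{where }\ \Gamma_E=\min\{\Gamma+(k-|E|)\ln2,\ k^{2/3}\}.$$

Property (1) says that the product measure has nearly as much entropy as the set of solutions. Property (2) says that, outside the exceptional set, it violates a clause of width $k$ with probability at most $e^{k^{1/3}}\eta$, where $\eta=2^{-k}e^{-\Gamma}$. Up to a factor $e^{O(k^{1/3})}$, this is the local lemma condition for degree $1/\eta$.

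The proof starts from the known fact that revealing random coordinates reduces correlations [15, 17]. Entropy arguments of this kind give variational bounds for hypergraphs of fixed uniformity [10, 12]. For wide clauses, however, revealing a fraction $t$ of the variables loses a factor $t^{-k}$. We first reveal almost all variables. We then compress the resulting biases into a message that carries little information, using a low-degree polynomial to control the effect on each clause.

### 1.3 A Sharp Threshold at $p=1/2$

Define the guaranteed saving by
$$s(k,\lambda,p)=\inf_\varphi\frac{n-\log_2\#\varphi}{2n/\lambda},$$
where $\varphi$ ranges over satisfiable $(\lambda,p)_k$-structures and $n$ is its number of variables. We let $\lambda\ge k$ and $p\in(0,1]$ depend on $k$, in the regime
$$k\to\infty,\qquad \min\{\lambda/k,\,2\}\to\alpha,\qquad \min\bigl\{1,\ k\bigl(1-H(\min\{p,\tfrac12\})\bigr)\bigr\}\to q.\tag{1}$$
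Every sequence of such parameters with $k\to\infty$ has a subsequence satisfying (1).

**Theorem 1.3.** *For $\lambda\ge k$ in the regime (1),*
$$s(k,\lambda,p)\ \longrightarrow\ \sigma(\alpha,q):=\inf_{0\le u<1}\Bigl(1-u+qu\max\Bigl\{1,\frac u{\alpha-u}\Bigr\}\Bigr).$$
*The limit is the same if only $k$-uniform structures are allowed.*

Every fixed $p<1/2$ gives $q=1$ and the full saving $\sigma=1$. Every $p\ge1/2$ gives $q=0$ and $\sigma=0$. The intermediate values occur at
$$p=\frac12-(1+o(1))\sqrt{\frac{q\ln2}{2k}},\qquad 0<q<1.$$
In the extreme cases $\lambda\ge2k$ and $\lambda=k$, the limits are
$$\sigma(2,q)=q,\qquad \sigma(1,q)=\begin{cases}2\sqrt{q(1+q)}-2q,& q\le1/3,\\ (1+q)/2,& q\ge1/3.\end{cases}$$

There is also a consequence for the number $i(G)$ of vertex sets containing no edge of a hypergraph $G$.

**Corollary 1.4.** *As $k\to\infty$, uniformly in $d\ge1$,*
$$\sup_G\frac{\log_2i(G)}{|V(G)|}=\max\Bigl\{1-\frac1k,\ H\bigl(\min\{d^{-1/k},\tfrac12\}\bigr)\Bigr\}+o\Bigl(\frac1k\Bigr),$$
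*where $G$ ranges over $d$-regular $k$-uniform linear hypergraphs.*

For fixed $k$ and $d\to\infty$, Balobanov and Shabanov [2] proved the upper bound $1-1/k+O(d^{-1/k}\log^2d)$. Cohen, Perkins, Sarantis and Tetali [6] reduced the error to $O(d^{-1/(k-1)})$ for hypergraphs without cross-edges. These estimates do not settle the range in which $d^{-1/k}$ is constant. Corollary 1.4 shows that $1-1/k$ becomes the right answer at $d=2^ke^{(1+o(1))\sqrt{2k\ln2}}$.

### 1.4 Optimal Speedups for $(\lambda,p)_k$-Structures

The same function governs the running time. In the next theorem, $k,\lambda,p$ are constants with respect to $n$, and the input may have unbounded width.

**Theorem 1.5.** *Let $\lambda\ge k$, assume (1), and write $\sigma=\sigma(\alpha,q)$. For each $\xi>0$ and all sufficiently large $k$, the following hold for CNF formulas containing a $(\lambda,p)_k$-structure.*

1. *With probability at least $2/3$, backtracking in a uniformly random variable order lists all satisfying assignments in time $O^*(2^{(1-(2\sigma-\xi)/\lambda)n})$.*
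2. *If a randomized algorithm decides their satisfiability in time $O^*(2^{(1-(2\sigma+\xi)/\lambda)n})$, then general CNF-SAT has a randomized $O^*(2^{\gamma n})$-time algorithm for some $\gamma<1$.*

Thus, for $\beta=2$, large $k$ and $\lambda\ge k$, Theorem 1.1 extends to every fixed $p<1/2$ with nearly twice the saving. Under the randomized form of the hypothesis in [7], it does not extend to $p=1/2$. For algorithms that search every container exhaustively, the lower bound is unconditional, since the containers must cover all solutions of our examples.

### 1.5 Outline of the Paper

Section 2 collects notation and standard tools. Section 3 gives the constructions and deduces the other results from Theorem 1.2, which is proved in Section 4. Section 5 lists two open questions.

## 2 Preliminaries

### 2.1 Spread Weightings

**Lemma 2.1.** *A $(\lambda,p)_k$-structure on $n$ variables has a $p^k$-spread weighting of mass $2n/\lambda$.*

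*Proof.* Take $w_E=p^{|E|}/(\lambda\bar w_p)$. ∎

We write $i\in E$ if $E$ contains $x_i$ or $\neg x_i$. In an $\eta$-spread weighting, a variable lies in total weight at most $2$, and a pair of variables in total weight at most $4\eta$.

The function $\psi$ is even and increasing on $[0,1]$, with $\psi(1)=\ln2$ and $a^2/2\le\psi(a)\le a^2$. The ratio $\psi(a)/a^2$ extends continuously to $0$ with value $1/2$. Since $1-H(p)=\psi(1-2p)/\ln2$, we have
$$k(1-H(p))=\frac{\Gamma^2}{2k\ln2}+o(1)\qquad\text{if } p=\tfrac12e^{-\Gamma/k}\text{ and }0\le\Gamma=O(\sqrt k).\tag{2}$$

We use the local lemma in the following quantitative form.

**Lemma 2.2** (Lovász Local Lemma [8]). *Suppose that each of $N$ events has probability at most $P$ and is mutually independent of all but at most $\Delta$ of the others. If $eP(\Delta+1)\le1$, then none of them occurs with probability at least $(1-eP)^N$.*

### 2.2 Entropy and Random Erasures

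Entropy $\mathbf H$, mutual information $\mathbf I$ and relative entropy $\mathrm{KL}$ use natural logarithms. Let $\mathrm{kl}(b,b')$ be the relative entropy between $\pm1$-valued variables with means $b$ and $b'$, so that $\psi(b)=\mathrm{kl}(b,0)$. We use the standard inequalities
$$(b-b')^2\le2\,\mathrm{kl}(b,b'),\qquad \sum_z\bigl(\sqrt{P(z)}-\sqrt{R(z)}\bigr)^2\le\mathrm{KL}(P\|R).\tag{3}$$
Also, for any distribution $R_C$ depending only on $C$,
$$\mathbf I(A;B\mid C)\le\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(B\mid A,C)\,\big\|\,R_C\bigr).\tag{4}$$

Let $Z=(Z_1,\dots,Z_n)$ take finitely many values. Form $Z^t$ by keeping each coordinate independently with probability $t$ and replacing the others by $*$. The subscripts $-i$ and $-ij$ indicate omitted coordinates. Put
$$g_Z(t)=\sum_i\mathbf H(Z_i\mid Z^t_{-i}),\qquad \iota^Z_{ij}(t)=\mathbf I(Z_i;Z_j\mid Z^t_{-ij}).$$
The following identities are known from coding theory and from work on correlation reduction [1, 15]. Sums over $i\ne j$ run over ordered pairs.

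**Lemma 2.3.** *We have $\int_0^1g_Z(t)\,dt=\mathbf H(Z)$ and $g_Z'(t)=-\sum_{i\ne j}\iota^Z_{ij}(t)$.*

*Proof.* Give the coordinates independent uniform times in $[0,1]$, apply the chain rule in that order, and average. This proves the first identity. For the second, $\mathbf H(Z_i\mid Z^t_{-i})$ is affine in the probability of keeping coordinate $j$, with slope $-\iota^Z_{ij}(t)$. ∎

## 3 From Theorem 1.2 to the Threshold and the Speedup

Throughout this section, $\lambda\ge k$, the regime (1) is in force, and $\sigma=\sigma(\alpha,q)$.

### 3.1 An Upper Bound on the Number of Solutions

A product measure can protect a clause by freezing one literal, which costs one bit, or by slightly biasing many literals. A small bias helps clauses containing one literal of a variable and harms clauses containing the other. The function $\sigma$ records the best balance between these options.

**Proposition 3.1.** *Let $\varphi$ be a $k$-bounded formula on $n$ variables with an $8p^k$-spread weighting of mass $W\ge(1-o(1))2n/\lambda$. Then $\operatorname{def}(\varphi)\ge(\sigma-o(1))W\ln2$.*

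*Proof from Theorem 1.2.* Otherwise, along a subsequence, $\operatorname{def}(\varphi)\le(\sigma-\xi)W\ln2$ for a fixed $\xi>0$. In particular, $q>0$ and $\operatorname{def}(\varphi)\le W$. Set
$$\Gamma=\min\Bigl\{k\ln\frac1{2p}-\ln8,\ \sqrt{2k\ln2}\Bigr\}.$$
By (2), $\Gamma$ is positive for large $k$ and $\Gamma^2/(2k\ln2)\to q$. Take $a$ from Theorem 1.2.

Call a variable, and its literals, *small* if $|a_i|\le1/2$. Call an edge *heavy* if
$$\sum_{v\in E:\ a_v<-1/2}\psi(a_v)\ge\psi(1-1/k).$$
Let $\mathcal F$ consist of the edges that satisfy the inequality in Theorem 1.2 (2) and are not heavy. Define $u$ and $c$ by
$$\sum_{E\in\mathcal F}w_E=uW,\qquad \sum_{i\text{ small}}a_i^2=2cW\ln2.$$

The heavy edges have weight at least $(1-u-o(1))W$. Each variable has at most one literal with $a_v<-1/2$, and that literal lies in weight at most $1$. Hence the variables that are not small contribute at least $(1-u-o(1))W\ln2$ to $\sum_i\psi(a_i)$. The small variables contribute at least $cW\ln2$. Theorem 1.2 (1) gives
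$$\operatorname{def}(\varphi)\ge(1-u+c-o(1))W\ln2.\tag{5}$$
In particular, $c=O(1)$.

An edge $E\in\mathcal F$ has at most five literals with $a_v<-1/2$, since $\psi(1/2)\ge1/8$. Each of them has $1+a_v>1/k$. Using $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain
$$\Gamma_E\le k^{1/3}+5\ln k+\sum_{v\in E\text{ small}}(a_v^2-a_v).$$

Let $y_i,z_i\in[0,1]$ be the weights of the edges of $\mathcal F$ through $x_i$ and $\neg x_i$. Put $S=\sum_i(y_i+z_i)=\sum_{E\in\mathcal F}w_E|E|$, so $S\le ukW$. Note that
$$(y_i-z_i)^2\le|y_i-z_i|\le\min\{y_i+z_i,\ 2-y_i-z_i\}.$$
Multiply the bound on $\Gamma_E$ by $w_E$ and sum over $\mathcal F$. The quadratic terms total $O(W)$. The linear terms total $\sum_{i\text{ small}}a_i(z_i-y_i)$. By Cauchy–Schwarz,
$$\sum_{E\in\mathcal F}w_E\Gamma_E\le\sqrt{2cW\ln2\cdot\min\{S,2n-S\}}+o(\sqrt k\,W).\tag{6}$$

The right side is $O(\sqrt k\,W)$. Edges of size less than $k-2k^{2/3}$ have $\Gamma_E=k^{2/3}$, so those in $\mathcal F$ have weight $o(W)$. Consequently $S=(u-o(1))kW$.

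Pass to a subsequence on which $u$ and $c$ converge. Since $\Gamma_E\ge\Gamma$, inequality (6) shows that their limits satisfy
$$qu^2\le c\min\{u,\alpha-u\}.$$
Either $u=0$, or $0<u<\alpha$ and $c\ge qu\max\{1,u/(\alpha-u)\}$. In both cases $1-u+c\ge\sigma$, by continuity if $u=1$. Together with (5), this is a contradiction. ∎

### 3.2 Structures with Many Solutions

A *template* is a $k$-uniform formula whose edges are pairwise disjoint as sets of literals. We enlarge it by a variant of the classical modular construction of linear hypergraphs (see [6, Section 1.3]).

Let $D,K\ge1$ be integers and let $B>\max\{k,D,K\}$ be prime. Replace every variable by $B$ copies indexed by $\mathbb Z_B$, and write $(v,x)$ for copy $x$ of the literal $v$. Replace each edge $\{v_1,\dots,v_k\}$ by the edges
$$\{(v_j,x+jy):1\le j<k\}\cup\{(v_k,x+ky+z)\},\qquad x\in\mathbb Z_B,\quad 0\le y<D,\quad 0\le z<K.$$
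For $k\ge3$ these edges are distinct. Every literal that occurs has degree $DK$. Every pair has codegree at most $K$, because $z$ and any two coordinates determine $x$ and $y$. We call the result the *blow-up*.

**Lemma 3.2.** *Let a template have $m$ edges, and let $a$ assign each variable a mean in $[-\frac13,\frac13]\cup\{\pm1\}$, with $\sum_i\psi(a_i)=O(m)$. Suppose that each edge either contains a literal of mean $-1$, or has all means in $[-\frac13,\frac13]$ and satisfies*
$$\prod_{v\in E}\frac{1+a_v}2\le\frac1{k^2D}.$$
*Then, as $k\to\infty$ and for sufficiently large $B$, the blow-up has deficit at most $B\bigl(\sum_i\psi(a_i)+o(m)\bigr)$.*

*Proof.* Let $\nu$ be the product measure in which each copy inherits its mean. Edges of the first kind are never all true.

For each template edge of the second kind and each $(x,y)$, consider the event that the first $k-1$ literals are true. There are at most $mBD$ such events. Each has probability at most $3/(k^2D)$ and shares variables with at most $2kD$ others. For large $k$, Lemma 2.2 shows that the solutions have $\nu$-measure at least $e^{-mB/k}$.

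For $Y\sim\nu$, the quantity $-\ln\nu(Y)$ is a sum of independent terms and has mean $\mathbf H(\nu)$. A frozen variable contributes zero. Any other copy of $x_i$ contributes a term with range of length at most $3|a_i|$. The squared lengths sum to $O(mB)$, so Hoeffding's inequality gives
$$\Pr\bigl[-\ln\nu(Y)<\mathbf H(\nu)-k^{-1/4}mB\bigr]\le e^{-\Omega(mB/\sqrt k)}\le\tfrac12e^{-mB/k}.$$
There are therefore at least $\frac12\exp\bigl(\mathbf H(\nu)-k^{-1/4}mB-mB/k\bigr)$ solutions. Since $\mathbf H(\nu)$ falls short of the uniform entropy by $B\sum_i\psi(a_i)$, the lemma follows. ∎

*Proof of Theorem 1.3.* Lemma 2.1 and Proposition 3.1 give $\liminf s(k,\lambda,p)\ge\sigma$. We now construct matching examples.

Suppose that a template has $m$ edges and $N\le\lambda m/2$ variables. Take its blow-up with $D=\lceil p^{-k}\rceil$ and $K=\lceil\lambda\rceil$. Add unused variables until $n=\lfloor\lambda mB/2\rfloor$; this does not change the deficit. There are $mBDK$ edges, so $\lambda\bar w_p\ge DKp^k$. It follows that
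$$\bar w_p\ge1\ge p,\qquad \Delta_{1,p}=DKp^k\le\lambda\bar w_p,\qquad \Delta_{2,p}\le Kp^k\le\lambda\bar w_pp^k .$$
We have obtained a $k$-uniform $(\lambda,p)_k$-structure. For means as in Lemma 3.2, it shows that
$$s(k,\lambda,p)\le\frac{\sum_i\psi(a_i)}{m\ln2}+o(1).\tag{7}$$

If $q=1$, use the two edges $\{x_1,\dots,x_k\}$ and $\{\neg x_1,\dots,\neg x_k\}$. Set $a_1=-1$, $a_2=1$ and all other means to zero. Then (7) gives $s\le1+o(1)$.

Now let $q<1$. The expression defining $\sigma$ decreases on $[0,1/2]$, so it suffices to realize its value at each fixed $u\in[1/2,1)$. Put
$$\zeta=\min\Bigl\{1,\frac{\alpha-u}u\Bigr\},\qquad h=\lceil\zeta k\rceil,\qquad \Gamma=\max\Bigl\{0,\ k\ln\frac1{2p}\Bigr\}.$$
Choose even integers $0\le L\le m$ such that $L/m\to u$ and
$$0\le Lh-(m-L)(k-2)\le(\lambda-k)m.\tag{8}$$
To see that this is possible, consider the affine function $\rho\mapsto(\rho h-(1-\rho)(k-2))/k$. It has slope at least $1-2/k$ and a rational zero in $(0,1)$. Its value at $u$ tends to $u\zeta-(1-u)$, which lies in $[0,\alpha-1]$. Moving from $u$ towards the zero by $o(1)$ gives a rational $\rho$ at which the value lies in $[0,\lambda/k-1]$. Take $L/m=\rho$.

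The template has two kinds of edges.

- There are $L$ *light* edges, arranged in pairs. The two edges of a pair contain the same $k-h$ new variables with opposite signs, and these variables have mean $0$. Each light edge also contains $h$ private variables as positive literals, with mean $-(\Gamma+3\ln k)/h$.
- There are $m-L$ *frozen* edges, also arranged in pairs. Each pair has two new variables $y,y'$ with means $-1,1$. One edge contains $y,y'$, and the other contains $\neg y,\neg y'$. Each is completed with $k-2$ negations of private variables. By (8), no literal needs to be used twice.

The number of variables satisfies $2N=L(k+h)+2(m-L)\le\lambda m$, again by (8). Each frozen edge contains a literal of mean $-1$. A light edge is all true with probability at most
$$2^{-k}e^{-\Gamma}k^{-3}\le p^kk^{-3}\le\frac1{k^2D}.$$
Finally, (2) gives
$$\frac{\sum_i\psi(a_i)}{m\ln2}=1-\frac Lm+\frac Lm\cdot\frac h{\ln2}\,\psi\Bigl(\frac{\Gamma+3\ln k}h\Bigr)\ \longrightarrow\ 1-u+\frac{qu}\zeta .$$
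Thus Lemma 3.2 applies, and (7) completes the proof. ∎

*Proof of Corollary 1.4.* Set $\lambda=2k$ and $p=d^{-1/k}$. By passing to subsequences, we may assume (1). The claimed value is then $1-(q+o(1))/k$.

View $G$ as the hypergraph of a formula, with all its edges on positive literals. The weights $1/d$ are $p^k$-spread and have mass $|V(G)|/k$. Proposition 3.1 gives the upper bound.

For the lower bound, blow up the single edge $\{x_1,\dots,x_k\}$ with $D=d$ and $K=1$. This hypergraph is $d$-regular and linear. If $q=1$, apply Lemma 3.2 with $a=(-1,0,\dots,0)$. If $q<1$, apply it with all means equal to $-(\Gamma+3\ln k)/k$, where $\Gamma$ is as above. ∎

### 3.3 Backtracking and Its Optimality

Backtracking assigns the variables in order and abandons a branch once a clause is falsified. It does not need to find the structure. Random orders have been used in SAT algorithms since [16]; here they ensure that a long prefix of the variables still carries a spread weighting.

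*Proof of Theorem 1.5 (1).* We may assume that $q>0$, so $\eta:=p^k\le2^{-k}$, and that $n$ is large in terms of $k$ and $\lambda$. Take the weighting from Lemma 2.1, with mass $W=2n/\lambda$.

Generate the order by independent uniform times, and let $Q$ be the set of variables with time at most $t=1-2/\lambda$. Set $w'_E=t^{-|E|}w_E$ if all variables of $E$ lie in $Q$, and $w'_E=0$ otherwise. For large $k$ we have $t^{-k}\le8$, so the new codegrees are at most $8\eta$.

The new mass has mean $W$. Its variance is at most $128kW$, since the edges sharing a variable with a given edge have weight at most $2k$. Also, $n-|Q|$ has mean $W$ and variance at most $W$. Both quantities are therefore $(1+o(1))W$ with probability $1-o(1)$.

Let $d(v)$ and $d'(v)$ be the old and new weighted degrees of a literal. Given that its variable lies in $Q$, the mean of $d'(v)$ is $d(v)/t\le1+3/k$. Its variance is at most $128k\eta\,d(v)$, because the edges through $v$ that share a further variable with a given edge have weight at most $2k\eta$. Using $(y-1/k)_+\le ky^2$, we get
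$$\mathbb E\sum_v\bigl(d'(v)-1-4/k\bigr)_+\le128k^3\eta W=o(W).$$

Decrease the weights to remove these excesses, and then divide by $1+4/k$. With probability $1-o(1)$, this gives an $8p^k$-spread weighting of mass at least $(1-o(1))W$ on the variables in $Q$. By Proposition 3.1, at most $2^{|Q|-(\sigma-o(1))W}$ branches survive at depth $|Q|$.

Every later level thus has at most $2^{n-(\sigma-o(1))W}$ nodes. Every level up to depth $|Q|$ has at most $2^{|Q|}\le2^{n-(1-o(1))W}$ nodes. Since $\sigma\le1$, the time bound follows. ∎

*Proof of Theorem 1.5 (2).* Disjoint unions of copies of a structure are again structures. By Theorem 1.3, for large $k$ we can therefore fix a structure $\phi$ on $n_0>k$ variables with at least $2^{n_1}$ solutions, where $n_1$ is an integer and
$$n_1\ge\bigl(1-(2\sigma+\xi/2)/\lambda\bigr)n_0>0.$$
Fix a map $\{\pm1\}^{n_0}\to\{\pm1\}^{n_1}$ whose restriction to these solutions is onto.

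Let $\Phi$ have $N$ variables and at most $m$ clauses, all nonempty and of width at most $\omega$. Split its variables into blocks of size $n_1$, padding the last block. Represent each block by a copy of $\phi$ through this map. A clause of $\Phi$ becomes a function of at most $\omega$ new blocks. Express it by at most $2^{\omega n_0}$ clauses, each using all variables of those blocks.

Together with the copies of $\phi$, these clauses form a formula that contains a structure and is satisfiable exactly when $\Phi$ is. The new clauses have width greater than $k$, so deleting subsumed clauses preserves the structure. The assumed algorithm decides $\Phi$ in time
$$2^{\gamma N}\operatorname{poly}(N,m,2^\omega),\qquad \gamma=\max\Bigl\{\frac12,\ 1-\frac{\xi n_0}{2\lambda n_1}\Bigr\}<1 .$$

For arbitrary $\Phi$, apply Schuler's width reduction [19] (see also [5]) with $\omega=\lceil2\log_2(2m+2)\rceil$. While some clause is wider than $\omega$, branch into two cases: shorten it to its first $\omega$ literals, or set all those literals to false. A path makes at most $m$ choices of the first kind. Hence at most $\binom{m+j}j\le(m+1)^j$ leaves use exactly $j$ choices of the second kind, and each has $N-j\omega$ variables. Since
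$$\sum_{j\ge0}(m+1)^j\,2^{\gamma(N-j\omega)}\le2\cdot2^{\gamma N},$$
the total time is $O^*(2^{\gamma N})$. Repeating each call $O(N)$ times controls the error probability. ∎

## 4 Proof of Theorem 1.2

In this section, all asymptotic estimates depend on $k$ alone. We need two lemmas. The first compares the probability of a pattern with a product of conditional probabilities. It is stated for square roots, so that for a forbidden pattern the resulting bound is linear in the mutual information.

**Lemma 4.1.** *Let $Z$ be as in Section 2.2 and let $0<t\le1$. Fix a set $A$ of coordinates and values $z_A$, and put $\pi_i=\Pr[Z_i=z_i\mid Z^t_{-i}]$. Then*
$$\Bigl|\sqrt{\Pr[Z_A=z_A]}-\sqrt{\mathbb E\textstyle\prod_{i\in A}\pi_i}\Bigr|\le t^{-|A|/2}\sum_{i\ne j\in A}\sqrt{\iota^Z_{ij}(t)}.$$

*Proof.* Number $A$ as $\{1,\dots,s\}$, and let $Y_i$ be the indicator of $Z_i^t=z_i$. Then $\mathbb E[Y_i\mid Z^t_{-i}]=t\pi_i$. Define
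$$U_j=\prod_{i\le j}Y_i\prod_{j<i\le s}\sqrt{t\pi_i}.$$
We have $\|U_0\|_2^2=t^s\,\mathbb E\prod_i\pi_i$ and $\|U_s\|_2^2=t^s\Pr[Z_A=z_A]$.

Fix $j$. In both $U_{j-1}$ and $U_j$, replace $\pi_i$ by $\pi_i^j=\Pr[Z_i=z_i\mid Z^t_{-ij}]$ for every $i>j$. The results are $G\sqrt{t\pi_j}$ and $GY_j$, where $G$ is a function of $Z^t_{-j}$. These have equal $L^2$-norms.

All factors lie in $[0,1]$, so each replacement changes a norm by at most $\|\sqrt{\pi_i}-(\pi_i^j)^{1/2}\|_2$. By (3), the square of this quantity is at most
$$\mathbf I(Z_i;Z_j^t\mid Z^t_{-ij})\le\iota^Z_{ij}(t).$$
Thus $\bigl|\|U_{j-1}\|_2-\|U_j\|_2\bigr|\le2\sum_{i>j}\sqrt{\iota^Z_{ij}(t)}$. Summing over $j$ proves the lemma. ∎

When $t$ is an inverse power of $k$, Lemma 4.1 is still useful for patterns of size $o(k/\log k)$. The second lemma reduces a whole clause to such patterns. It uses the Chebyshev method from approximate inclusion–exclusion [11, 13].

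Put $r=\lceil k^{0.9}\rceil$. For $\ell\in\{-1,0,1\}^s$ with $s\le k$, let $|\ell|$ be the number of nonzero entries, and define
$$F(\ell)=\mathbf 1[|\ell|\le r]\prod_v(1+\ell_v).$$

**Lemma 4.2.** *For large $k$ there is a function $P(\ell)=\sum_{A,z}c_{A,z}\mathbf 1[\ell_A=z]$ with $|P-F|\le e^{-r}$ everywhere, in which every $A$ has size $O(k^{0.96})$ and $\sum_{A,z}|c_{A,z}|\le e^{o(k)}$.*

*Proof.* Let $T(x)$ be the Chebyshev polynomial of degree $\lceil k^{0.96}\rceil$ evaluated at $(k-x)/(k-2r)$. Then $|T|\le1$ on $[2r,k]$, while on $[0,r]$,
$$T\ge\tfrac12\bigl(1+\sqrt{r/k}\bigr)^{k^{0.96}}=e^{\Omega(k^{0.91})}.$$
Set
$$\chi(x)=\sum_{j=0}^r\frac{T(x)}{T(j)}\prod_{\substack{0\le i\le2r\\ i\ne j}}\frac{x-i}{j-i},\qquad P(\ell)=\chi(|\ell|)\sum_{|A|\le r}\prod_{v\in A}\ell_v .$$
For integers $0\le x\le2r$ we have $\chi(x)=\mathbf 1[x\le r]$. Hence $P=F$ when $|\ell|\le2r$. Otherwise $F=0$ and
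$$|P|\le(r+1)k^{2r}(k+1)^re^{-\Omega(k^{0.91})}\le e^{-r}.$$

Since $|\ell|=\sum_v\ell_v^2$, each monomial of $P$ involves at most $R=O(k^{0.96})$ coordinates. Expand $P$ in the basis $\mathbf 1[\ell_A=z]$ with $z\in\{\pm1\}^A$. Only sets with $|A|\le R$ occur, so there are at most $(2k+1)^R$ terms. Möbius inversion writes each coefficient as a signed sum of at most $2^R$ values of $P$. As $|P|\le2^r$, the coefficient bound follows. ∎

*Proof of Theorem 1.2.* Write $\eta=2^{-k}e^{-\Gamma}$, and let $X$ be a uniformly random satisfying assignment.

**Step 1: Reveal almost all variables.** By Lemma 2.3, the function $f(t)=n\ln2-g_X(t)$ is nonnegative and nondecreasing, with integral $\operatorname{def}(\varphi)\le W$. Hence $f(1-k^{-3/4})\le k^{3/4}W$. By the mean value theorem, some $t\in[1-2k^{-3/4},1-k^{-3/4}]$ has $f'(t)\le k^{3/2}W$. Fix this $t$, and put $b_i=\mathbb E[X_i\mid X^t_{-i}]$. Then
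$$\mathbb E\sum_i\psi(b_i)=f(t)\le k^{3/4}W,\qquad \sum_{i\ne j}\iota^X_{ij}(t)\le k^{3/2}W.\tag{9}$$

No edge is all true under $X$. Lemma 4.1 and Cauchy–Schwarz therefore give
$$\mathbb E\prod_{v\in E}\frac{1+b_v}2\le k^2t^{-k}\sum_{i\ne j\in E}\iota^X_{ij}(t).$$
We have $e^{\Gamma_E}2^{|E|}\le1/\eta$, and each pair of variables lies in weight at most $4\eta$. Thus
$$\sum_Ew_Ee^{\Gamma_E}\,\mathbb E\prod_{v\in E}(1+b_v)\le4k^{7/2}t^{-k}W\le e^{3k^{1/4}}W.\tag{10}$$
So the biases $b$ protect most clauses, but their cost in (9) is too large. The remaining steps reduce this cost.

**Step 2: Replace the biases by sparse labels.** Given $b$, independently for each $i$, draw $k$ independent signs of mean $b_i$ and let $\hat b_i$ be their average. Set $\ell_i=\operatorname{sign}(\hat b_i)$ with probability $|\hat b_i|$, and $\ell_i=0$ otherwise. Denote this distribution by $P_{b_i}$. Then
$$\mathbb E[\ell_i\mid b]=b_i,\qquad \Pr[\ell_i\ne0\mid b]\le|b_i|+k^{-1/2},\qquad \mathrm{KL}(P_x\|P_y)\le k\,\mathrm{kl}(x,y).\tag{11}$$
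The last inequality is data processing. By (9) and Cauchy–Schwarz,
$$\sum_Ew_E\sum_{v\in E}\Pr[\ell_v\ne0]\le\sqrt{kW\cdot4k^{3/4}W}+\sqrt k\,W=o(rW).\tag{12}$$
Moreover, (4) with reference distribution $P_0$, together with (9) and (11), gives $\sum_i\mathbf I(b_i;\ell_i)\le k^2W$.

The labels are independent given $b$, so
$$\sum_i\mathbf H(\ell_i\mid b_i)\le g_\ell(\tau)\le\sum_i\mathbf H(\ell_i)\qquad\text{for all }\tau.$$
Thus $g_\ell$ varies by at most $k^2W$. By Lemma 2.3, we can fix $\tau\in[k^{-3},2k^{-3}]$ with
$$\sum_{i\ne j}\iota^\ell_{ij}(\tau)\le k^5W.\tag{13}$$
Let $M=\ell^\tau$, and define the random vector $a$ by
$$a_i=\mathbb E[\ell_i\mid M_{-i}]=\mathbb E[b_i\mid M_{-i}].$$

**Step 3: Bound the cost of $a$.** The message $M$ is generated from $b$ coordinate by coordinate, so
$$\mathbf I(X;M)\le\mathbf I(b;M)\le\tau\sum_i\mathbf I(b_i;\ell_i)=o(W).$$
Put $a_i^*=\mathbb E[X_i\mid M_{-i}]$. Since $\mathbf H(X\mid M)\le\sum_i\mathbf H(X_i\mid M_{-i})$, we get
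$$\mathbb E\sum_i\psi(a_i^*)\le n\ln2-\mathbf H(X\mid M)=\operatorname{def}(\varphi)+o(W).\tag{14}$$

We next show that $a$ is close to $a^*$. The difference $a_i^*-a_i$ is the conditional expectation, given $M_{-i}$, of $\mathbb E[X_i\mid M_{-i},X^t_{-i}]-b_i$. Jensen's inequality and (3) yield
$$\mathbb E(a_i^*-a_i)^2\le2\,\mathbf I(X_i;M_{-i}\mid X^t_{-i})\le2\,\mathbf I(X_i^t;M_{-i}\mid X^t_{-i}).$$
The second inequality holds because $M$ depends on $X$ only through $X^t$.

Apply (4), taking as reference the law of $M_{-i}$ generated from the biases $b_j^i=\mathbb E[X_j\mid X^t_{-ij}]$. This law depends only on $X^t_{-i}$. By (11),
$$\mathbf I(X_i^t;M_{-i}\mid X^t_{-i})\le\tau k\sum_{j\ne i}\mathbb E\,\mathrm{kl}(b_j,b_j^i)\le\tau k\sum_{j\ne i}\iota^X_{ij}(t).$$
Now (9) gives $\mathbb E\sum_i(a_i-a_i^*)^2\le4k^{-1/2}W$.

For every $\xi>0$ there is a constant $C_\xi$ such that
$$\psi(x)\le(1+\xi)\psi(y)+C_\xi(x-y)^2\qquad(x,y\in[-1,1]).$$
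Indeed, $\psi(x)/x^2$ is uniformly continuous and bounded below. So the first term suffices when $|x-y|\le\theta|y|$, for some $\theta=\theta(\xi)>0$. Otherwise $\psi(x)\le x^2\le(1+1/\theta)^2(x-y)^2$. Combining this with (14) and letting $\xi\to0$ slowly, we obtain
$$\mathbb E\sum_i\psi(a_i)\le\operatorname{def}(\varphi)+o(W).\tag{15}$$

**Step 4: Show that $a$ still protects the clauses.** Given $M$, draw independent labels $\tilde\ell_i$ with distributions $\mathrm{Law}(\ell_i\mid M_{-i})$. Their conditional means are $a_i$. For any pattern on a set $A$ of variables of $E$, Lemma 4.1 gives
$$\bigl|\Pr[\ell_A=z]-\Pr[\tilde\ell_A=z]\bigr|\le2\tau^{-|A|/2}\sum_{i\ne j\in E}\sqrt{\iota^\ell_{ij}(\tau)}.$$
For the patterns in Lemma 4.2, $\tau^{-|A|/2}=e^{o(k)}$. By (13) and Cauchy–Schwarz,
$$\sum_Ew_E\sum_{i\ne j\in E}\sqrt{\iota^\ell_{ij}(\tau)}\le\sqrt{k^2W\cdot4\eta k^5W}\le2^{-k/2+o(k)}W.$$
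Writing $\ell_E=(\ell_v)_{v\in E}$, Lemma 4.2 therefore implies
$$\sum_Ew_E\bigl|\mathbb EF(\ell_E)-\mathbb EF(\tilde\ell_E)\bigr|\le\bigl(2e^{-r}+2^{-k/2+o(k)}\bigr)W.$$
Conditional independence gives $\mathbb EF(\ell_E)\le\mathbb E\prod_{v\in E}(1+b_v)$. Since $\Gamma_E\le k^{2/3}=o(r)$, we conclude from (10) that
$$\sum_Ew_Ee^{\Gamma_E}\,\mathbb EF(\tilde\ell_E)\le2e^{3k^{1/4}}W.\tag{16}$$

It remains to remove the truncation in $F$. Fix $M$, let $\mu_v$ be the distribution of $\tilde\ell_v$, and put $N_E=\sum_{v\in E}(1-\mu_v(0))$. Call $E$ *bad* if it violates the inequality in property (2). For a bad edge all factors $1+a_v$ are positive, so we can define tilted distributions
$$\mu_v'(z)=\frac{(1+z)\mu_v(z)}{1+a_v}.$$
Under $\mu'_v$, the probability of a nonzero label is
$$\frac{2\mu_v(1)}{\mu_v(0)+2\mu_v(1)}\le\frac{2(1-\mu_v(0))}{2-\mu_v(0)}\le2(1-\mu_v(0)).$$
If $N_E\le r/4$, Markov's inequality shows that at most $r$ tilted labels are nonzero with probability at least $1/2$. In that case
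$$\mathbb E[F(\tilde\ell_E)\mid M]\ge\frac12\prod_{v\in E}(1+a_v)>\frac12e^{k^{1/3}-\Gamma_E}.$$
By (16), the bad edges with $N_E\le r/4$ have expected weight at most $4e^{3k^{1/4}-k^{1/3}}W=o(W)$. By (12), the edges with $N_E>r/4$ also have expected weight $o(W)$.

**Step 5: Fix the message.** Let $W_{\mathrm{bad}}$ be the weight of the bad edges. Choose a positive $\delta=\delta(k)\to0$ so that both $\mathbb EW_{\mathrm{bad}}$ and the error in (15) are at most $\delta W$. For large $k$, some value of $M$ satisfies
$$\sum_i\psi(a_i)+\delta^{-1/2}W_{\mathrm{bad}}\le\operatorname{def}(\varphi)+2\sqrt\delta\,W\le3W.$$
The corresponding vector $a$ has both properties with $\epsilon_k=3\sqrt\delta$. ∎

## 5 Conclusion and Future Directions

For $k\to\infty$ and $\lambda\ge k$, the saving guaranteed by a $(\lambda,p)_k$-structure is determined by a choice between freezing a few variables and slightly biasing many. Biasing becomes cheaper at $p=1/2-(1+o(1))\sqrt{(\ln2)/(2k)}$, and its cost vanishes to first order at $p=1/2$. Two questions remain.

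**Smaller bases.** Our algorithmic results concern $\beta=2$. For $1<\beta<2$, a container $C$ costs $\beta^{|C|-n}$. Heuristically, fixing a literal that is false with probability $1-p$ gains a factor $\beta$ and multiplies the number of containers by $1/(1-p)$. Is $p=1-1/\beta$ the threshold for such decompositions when $\lambda\ge2k$?

**The edge of the window.** Theorem 1.3 has an additive error $o(1)$. What is the order of $s(k,\lambda,p)$ when $p$ is within $O((\log k)/k)$ of $1/2$?
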